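# WHY DOES SYMMETRIZING COST SO MUCH? A COUNTING PROOF OF THE SEPARATION THEOREM FOR DIRECTED POLYNOMIAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial graph filter can recover depth in a tree from a marker at the root, but the coefficients it needs depend on whether edge directions are kept. Anonymous (2027) proved that, on the complete binary tree of height $H$, uniform error $1/4$ costs coefficient norm $O(H)$ with the directed walk and at least $2^H/6$ with the undirected walk, at any degree. We give a simpler proof of both bounds. For the lower bound, the output must change across every edge, while the walk conserves the degree-weighted mass of the marker. Summing over the edges gives the result, with no use of tree symmetry and no estimate of individual transition probabilities. For the upper bound, the error telescopes to a single vector, which a one-step inequality controls. The proof applies unchanged to every rooted tree and improves both constants.

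## 1 INTRODUCTION

Graph filters often *symmetrize* a directed graph before propagating features over it. The main theorem of Anonymous (2027, Theorem 4) measures what this can cost. On a complete binary tree with a marked root, the coefficient norm needed to approximate depth rises from linear to exponential in the height.

The original proof studies each walk after $k$ steps. For the directed walk, it identifies the law of an absorption time and bounds its tail by Hoeffding's inequality. For the undirected walk, it uses time reversal and the automorphisms of the tree to bound transition probabilities at a leaf and at its parent. **Neither analysis is needed: it suffices to know what one step of each walk does to two explicit vectors.** We make three contributions:

1. **A lower bound by counting edges.** At error $1/4$, each edge requires mass $1/2$, and each unit of coefficient norm supplies mass at most $3$. The norm is therefore at least one sixth of the number of edges (Theorem 1(ii), Corollary 1).
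2. **An upper bound by telescoping.** The error of the directed filter is exactly $P^Kd$, where $P$ is the walk and $d$ is depth. Depth is dominated by a vector that $P$ shrinks by a factor of $2/3$ (Theorem 1(i)).
3. **A wider scope from the same argument.** Both bounds hold on every rooted tree. Summing squares over the edges also gives an exponential separation in the Chebyshev basis (Theorem 2).

## 2 RELATED WORK

**The separation theorem.** The theorem, its setting and the directed filter are due to Anonymous (2027), whose proof is the only earlier one we know. We keep two observations from their lower bound. Up to a constant and a sign, the output is the filtered root indicator, and accurate outputs at adjacent nodes must differ. They apply the second observation to one edge, whereas we sum it over all edges. They also record a one-step equation for depth under the walk without self-loops, and we use its self-looped analogue. Everything we need is proved here.

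**Drift and conservation of mass.** Our tools are standard. Controlling a chain by an exponential weight is the drift method (Hajek, 1982; Meyn & Tweedie, 1994), and the same weighting underlies Hoeffding's inequality (Hoeffding, 1963). Writing the error of an affine iteration as a matrix power applied to the initial error is classical; Bianchi (2026, Theorem 1) states it for graph propagation. Charging node degrees against a fixed supply of probability mass is familiar from local PageRank computation (Andersen et al., 2006). Our contribution is to show that these elementary steps give the whole separation.

**Over-squashing.** Alon & Yahav (2021) identified the loss of long-range information in rapidly growing neighborhoods. Topping et al. (2022) and Di Giovanni et al. (2023) bound the sensitivity of one node to another by entries of powers of a propagation matrix. The original lower bound is entrywise in the same way. Ours uses only a weighted column sum, which is the same for every power.

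## 3 PRELIMINARIES

**Trees and the input.** Let $T=(V,E)$ be a finite tree with root $r$, depth function $d$ and height $H\ge1$. Write $\mathrm{pa}(v)$ for the parent of $v$, with $\mathrm{pa}(r)=r$. The input is $b=\mathbf 1-e_r$, where $\mathbf 1$ is the all-ones vector and $e_r$ is the indicator of the root. Inequalities between vectors are entrywise.

**The two walks.** Let $A$ be the undirected adjacency matrix and put $m(v)=\deg(v)+1$, so that $m=(A+I)\mathbf 1$. The self-looped directed and undirected walks are
$$(Pf)(v)=\tfrac12\big(f(v)+f(\mathrm{pa}(v))\big),\qquad P_{\rm sym}=\operatorname{diag}(m)^{-1}(A+I).$$
These are the operators of Anonymous (2027). Both have nonnegative entries, so both preserve inequalities between vectors.

**The coefficient budget.** The coefficient norm of a polynomial $q(x)=\sum_k\gamma_kx^k$ is $\|\gamma\|_1=\sum_k|\gamma_k|$. The degree is unrestricted.

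## 4 THE SEPARATION THEOREM

We state the separation for all rooted trees and recover the original theorem as a special case (§4.1). We then compare the two proofs (§4.2) and give an extension on which the main result does not depend (§4.3).

### 4.1 A separation on every rooted tree

**Theorem 1 (Coefficient budgets on rooted trees).** *Let $T$ be a finite rooted tree of height $H\ge 1$.*

(i) *Every integer $K\ge4H$ satisfies*
$$\Big\|\tfrac12\sum_{k=0}^{K-1}P^kb-d\Big\|_\infty\le e^{-K/8}.$$

(ii) *Let $0\le\varepsilon<\frac12$. If $\|q(P_{\rm sym})b+c\mathbf 1-d\|_\infty\le\varepsilon$ for a polynomial $q(x)=\sum_k\gamma_kx^k$ and a constant $c$, then*
$$\|\gamma\|_1\ge\frac{(1-2\varepsilon)\,|E|}{\deg(r)+1}.$$

*Proof sketch.* (i) Since $\frac12b=d-Pd$, the error telescopes to $P^Kd$. The vector $w(v)=3^{d(v)}-1$ satisfies $d\le w$ and $Pw\le\frac23w$, so the error is at most $(2/3)^K3^H$. (ii) The vector $g=q(P_{\rm sym})e_r$ changes by at least $1-2\varepsilon$ across every edge, so $\sum_vm(v)|g(v)|\ge(1-2\varepsilon)|E|$. Since $m^\top P_{\rm sym}=m^\top$, the same sum is at most $m(r)\|\gamma\|_1$. Appendix A gives every step. □

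**Corollary 1 (Theorem 4 of Anonymous, 2027).** *Let $T$ be the complete binary tree of height $H\ge2$.*

(i) *For $K\ge4H$, the filter $\frac12\sum_{k<K}P^kb$ is within $5e^{-K/8}$ of $d$ at every node. Any uniform error $\varepsilon>0$ is thus attained with coefficient norm $K/2=O(H+\log(1/\varepsilon))$.*

(ii) *Whatever the degree of $q$ and the constant $c$, the inequality $\|q(P_{\rm sym})b+c\mathbf 1-d\|_\infty\le\frac14$ implies $\|\gamma\|_1\ge2^H/6$.*

*Proof.* For (i), use Theorem 1(i), taking $K=\max\{4H,\lceil8\ln(1/\varepsilon)\rceil\}$ for the second claim. For (ii), we have $\deg(r)=2$ and $|E|=2^{H+1}-2\ge2^H$, so Theorem 1(ii) gives $\|\gamma\|_1\ge|E|/6\ge2^H/6$. □

### 4.2 What the proof removes

Table 1 compares the two complete proofs.

*Table 1: Ingredients and conclusions of the two proofs.*

| | Anonymous (2027, App. A) | This paper (App. A) |
|---|---|---|
| (i) Error formula | absorption time, sum of geometric variables, tail-sum formula | finite telescoping sum |
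| (i) Error estimate | binomial tail, Hoeffding's inequality, geometric series | $Pw\le\frac23w$ |
| (ii) Control of the walk | time reversal, automorphisms transitive on levels, entrywise bound | $m^\top P_{\rm sym}=m^\top$ |
| (ii) Final step | separate estimates at a leaf and its parent | one sum over edges |
| Trees covered | complete binary | all |
| Bounds on binary trees | $5e^{-K/8}$ and $2^H/6$ | $e^{-K/8}$ and $(2^{H+1}-2)/6$ |

The count also explains the exponential gap. The directed budget is bounded above in terms of the *height* of the tree. For bounded root degree, the undirected budget is bounded below in terms of its *size*. The complete binary tree is one of many trees whose size is exponential in their height, and its regularity plays no role.

### 4.3 The same count in other bases

The original theorem concerns monomial coefficients only. Summing squared differences over the edges gives a bound on the polynomial itself.

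**Theorem 2 (Basis-free lower bound).** *Under the hypotheses of Theorem 1(ii),*
$$\max_{|x|\le1}|q(x)|\ge(1-2\varepsilon)\sqrt{\frac{|E|}{2(\deg(r)+1)}}.$$

We prove this in Appendix A.

On the complete binary tree with $\varepsilon=\frac14$, the right side is $\sqrt{(2^H-1)/12}$. This also bounds from below the coefficient norm in any basis whose members are bounded by $1$ in absolute value on $[-1,1]$, such as the Chebyshev polynomials $C_j$. The directed filter still has norm $K/2$ in that basis, because $xC_j=\frac12(C_{j+1}+C_{|j-1|})$ makes every monomial a convex combination of the $C_j$. The separation therefore remains exponential.

## 5 LIMITATIONS

(i) *Growth rate.* We do not determine the optimal undirected budget on binary trees. The linear programs of Anonymous (2027) suggest growth by a factor of about $3.3$ per level, while both proofs give a factor of $2$. (ii) *Model.* As in the original theorem, the filter is scalar and linear, and its input is the root marker. We make no claim about training, random features or nonlinear readouts.

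## 6 CONCLUSION

The coefficient-budget separation follows from one-step properties of the two walks. The directed walk lowers depth by $\frac12$ off the root and shrinks a vector that dominates depth. The undirected walk conserves the mass of the marker, and every edge needs a share of that mass. These facts prove the original theorem in full and extend it to all rooted trees.

## A PROOFS

**Theorem 1(i) (directed walk).** Put $w(v)=3^{d(v)}-1$, so that $0\le d\le w$. Averaging each node with its parent gives
$$Pd=d-\tfrac12b,\qquad Pw=\tfrac23w-\tfrac13b\le\tfrac23w,$$
where all terms vanish at the root. By the first identity, $\frac12\sum_{k<K}P^kb$ telescopes to $d-P^Kd$. Since $P$ preserves inequalities and $H\le K/4$,
$$0\le P^Kd\le P^Kw\le\big(\tfrac23\big)^Kw\le\big(\tfrac23\big)^K3^{K/4}\,\mathbf 1=\big(\tfrac{729}{256}\big)^{-K/8}\,\mathbf 1 .$$
The claim follows because $729/256>2.8>e$. □

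**Theorem 1(ii) (undirected walk).** Put $g=q(P_{\rm sym})e_r$. Since $P_{\rm sym}\mathbf 1=\mathbf 1$, the output $q(P_{\rm sym})b+c\mathbf 1$ equals $(q(1)+c)\mathbf 1-g$. Depth changes by $1$ across each edge, so
$$|g(u)-g(v)|\ge1-2\varepsilon\qquad\text{for every }uv\in E.\tag{1}$$
Also $m^\top P_{\rm sym}=\mathbf 1^\top(A+I)=m^\top$. Summing (1), and using $\deg\le m$ and $P_{\rm sym}^ke_r\ge0$, we get
$$(1-2\varepsilon)|E|\le\sum_{uv\in E}\big(|g(u)|+|g(v)|\big)=\sum_v\deg(v)\,|g(v)|\le\sum_k|\gamma_k|\;m^\top P_{\rm sym}^ke_r=m(r)\,\|\gamma\|_1.\qquad\square$$

**Theorem 2 (basis-free lower bound).** Let $M=\max_{|x|\le1}|q(x)|$, and keep $g$ as above. The matrix $\operatorname{diag}(m)P_{\rm sym}=A+I$ is symmetric, so $P_{\rm sym}$ is self-adjoint for the inner product $\langle f,h\rangle=\sum_vm(v)f(v)h(v)$. Its eigenvalues lie in $[-1,1]$ because it is row-stochastic. Expanding $e_r$ in an orthonormal eigenbasis gives $\langle g,g\rangle\le M^2\langle e_r,e_r\rangle=M^2m(r)$. Squaring (1) and summing over the edges yields
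$$(1-2\varepsilon)^2|E|\le2\sum_{uv\in E}\big(g(u)^2+g(v)^2\big)=2\sum_v\deg(v)\,g(v)^2\le2\langle g,g\rangle\le2M^2m(r).\qquad\square$$
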